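# Deterministic Updates of Temporal Graph Embeddings Need √(mnd) Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A temporal graph with $n$ nodes and $m$ edges can be embedded in $d$ dimensions by factorizing its temporal preferential attachment similarity (TPASim) matrix. The recent method LTGEInc updates such an embedding as snapshots arrive, using a state about as large as the embedding. We determine, up to the word length, how much memory any deterministic method must keep between snapshots to stay near-optimal in the worst case. We assume $d\ge2$, $Cnd\le m\le n^2$ for a large constant $C$, polynomially bounded timestamps, and an inverse-polynomial additive tolerance. For $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximate factorization in the Frobenius norm requires $\Omega(\min\{m,\sqrt{mnd}/\varepsilon\})$ bits, and the same order of words suffices. For each fixed Schatten $q$-norm with $1<q<\infty$, the same holds with $(nd)^{1/q}m^{1-1/q}$ in place of $\sqrt{mnd}$. Known randomized sketches reach a constant Frobenius ratio with $O(nd)$ words, so determinism has a polynomial cost. The lower bound uses a transportation inequality to plant a low-rank signal that is exactly independent of the algorithm's state. We also show that allowing one edge deletion raises the requirement to $\Omega(m)$ bits, even for randomized methods with ratio $n$.

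## 1 INTRODUCTION

Temporal graphs record who interacted with whom and when. Such graphs grow continually, so their embeddings need regular updates, preferably from a summary much smaller than the history of edges.

Song et al. [14] recently proposed LTGE for this setting. It builds a sparse node–snapshot matrix $\mathbf W$ and seeks an embedding $\mathbf Z\in\mathbb R^{n\times d}$ that minimizes $\|\mathbf S-\mathbf Z\mathbf Z^\top\|_F$, where $\mathbf S=\mathbf W\mathbf W^\top$ is the TPASim matrix. Its incremental version, LTGEInc, stores a rank-$d$ singular value decomposition (SVD) and merges new snapshots into it. Their Lemma 5.2 shows that one merge approximates $\mathbf W$ within a factor of 3.

However, the embedding objective concerns $\mathbf S$, and an evolving graph needs many merges. For $\mathbf W$, repeated merging is no obstacle: Frequent Directions [6] deterministically maintains a constant-factor subspace in $O(nd)$ words. One might hope that a similar rule works for $\mathbf S$. We prove that no deterministic rule does. The required memory is the geometric mean of the graph size $m$ and the embedding size $nd$.

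The difficulty is two-fold. First, randomized algorithms solve the problem in small space, so no fixed input distribution is hard, and the input must be adapted to the algorithm. Second, the error is relative, so this adaptation must not raise the optimal error. We handle both by transporting a planted Gaussian matrix onto inputs that the algorithm cannot distinguish from noise. An entropy comparison then shows that the transport creates almost no additional structure.

Our contributions are listed below. All hold under the assumptions of Section 3.1.

- For fixed $1<q<\infty$ and $0<\varepsilon\le1$, we prove that deterministic $(1+\varepsilon)$-approximation in the Schatten $q$-norm needs $\Omega(\min\{m,(nd)^{1/q}m^{1-1/q}/\varepsilon\})$ bits. A new analysis of buffered Frequent Directions matches this in words (Theorem 6.1).
- For ratios $1\le\alpha\le10^{-4}(m/nd)^{1-1/q}$ and $R$ passes, we prove a deterministic bound of $\Omega((nd)^{1/q}m^{1-1/q}/(R\alpha^2))$ bits (Theorem 4.2). Thus one pass and $O(nd)$ words force a Frobenius ratio of $\Omega((m/nd)^{1/4}/\sqrt{\log n})$.
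- Song et al. leave provable handling of deletions open. For their embedding objective and any ratio up to $n$, we show that a single edge deletion forces $\Omega(m)$ bits, even with randomization (Proposition 6.2).

**Roadmap.** Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 prove the lower and upper bounds. Section 6 combines them and treats randomization and deletion. Section 7 concludes.

## 2 RELATED WORK

**Streaming Factorization.** Frequent Directions [6] finds a $(1+\varepsilon)$-approximate rank-$d$ subspace for $\mathbf W$ in the Frobenius norm with $O(nd/\varepsilon)$ words, which is optimal [6, 17]. The optimal squared error there is the nuclear-norm ($q=1$) tail of $\mathbf S$. Ghashami et al. [5] buffer sparse input to reduce running time, and we borrow their buffer. Clarkson and Woodruff [3] give randomized sketches for additive updates. Jiang et al. [8] allow updates before an entrywise logarithm, with additive error. Staykov [15] analyzes how error accumulates in incremental SVD.

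**Deterministic Lower Bounds.** Kamath et al. [9] prove that deterministic $\ell_q$ heavy hitters need $\Omega(n^{1-1/q}/\varepsilon)$ bits in insertion streams. This is the diagonal analogue of our problem, but for constant $\varepsilon$ the bound is smaller than one embedding column. Huang et al. [7] separate deterministic from randomized communication for distributed covariance sketches. Their error is additive, so the optimal low-rank error need not be controlled.

**Planted Instances.** The closest construction is due to Price and Xun [13], who hide one common vector in several Gaussian blocks. They show that *mergeable* summaries need $\Omega(n^2/\varrho^2)$ bits to find a top eigenvector under spectral ratio $\varrho$. We start from a noisy version of their instance. A streaming algorithm can carry information between blocks, so the instance must be modified. Our modification uses Talagrand's inequality [16], in the spirit of Marton's coupling method [11].

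To our knowledge, no earlier lower bound for unrestricted algorithms in this model exceeds $nd$ by a polynomial factor at a constant ratio and a finite $q$.

## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

A temporal graph has $n$ nodes and at most $m$ timestamped edges. Two nodes may interact repeatedly. Time is divided into snapshots of equal length. Following [14], $\mathbf W[u,j]$ is the logarithm of the sum of the timestamps of the edges at node $u$ in snapshot $j$, or zero if there are none. We set $\mathbf S=\mathbf W\mathbf W^\top$ and omit the scale parameter of [14].

**Notations.** We write $\|\cdot\|_q$ for the Schatten $q$-norm, so $\|\cdot\|_2=\|\cdot\|_F$ and $\|\cdot\|_\infty$ is the spectral norm. The rank-$r$ truncated SVD of $\mathbf M$ is $(\mathbf M)_r$, and $\operatorname{opt}_r(\mathbf M)=\|\mathbf M-(\mathbf M)_r\|_q$. For a subspace $T$, $\mathbf P_T$ is the orthogonal projection and $\mathbf M|_T$ is the compression of $\mathbf M$ to $T$. Eigenvalues $\lambda_i$ are in decreasing order and padded with zeros. PSD means positive semidefinite.

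**Assumptions.** We fix $1<q<\infty$, on which implicit constants may depend, and assume
$$d\ge2,\qquad C_q\,nd\le m\le n^2$$
for a sufficiently large constant $C_q$. Timestamps are integers in $[2,n^{17}]$, and a word has $O(\log n)$ bits. Put
$$\nu=\lfloor n/4\rfloor,\qquad \kappa=\min\{\lfloor m/n\rfloor,\nu\}\ge m/(5n).$$

**Definition 3.1.** An algorithm is *$\alpha$-approximate* if, for every such graph and snapshot length, it reads the snapshots chronologically and outputs from its final state a matrix $\mathbf Z\in\mathbb R^{n\times d}$ with
$$\|\mathbf S-\mathbf Z\mathbf Z^\top\|_q\le\alpha\operatorname{opt}_d(\mathbf S)+n^{-13}.$$
Its *memory* is the number of bits kept between snapshots. Computation within a snapshot and at output time is unrestricted. It makes one pass unless stated otherwise.

The additive term allows for finite precision. We use Weyl's inequalities, Cauchy interlacing, the pinching inequality and Ky Fan dominance [1], together with three further facts.

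- **(F1)** [16] Let $\gamma$ be a Gaussian law with independent coordinates of variances in $(0,1]$. Every law $\mu$ has a coupling $(x,y)$ with $\gamma$ such that $\mathbb E\|x-y\|^2\le2\,\mathrm{KL}(\mu\|\gamma)$.
- **(F2)** [4] The singular values of an $a\times b$ standard Gaussian matrix $\mathbf G$, with $b\le a$, lie in $\sqrt a\pm(\sqrt b+u)$ with probability at least $1-2e^{-u^2/2}$. Also, $\mathbb E\|\mathbf G\|_\infty^2\le(\sqrt a+\sqrt b)^2+1\le5a$.
- **(F3)** [12] For PSD matrices, $\|\sum_i\mathbf A_i\|_q^q\ge\sum_i\|\mathbf A_i\|_q^q$.

### 3.2 From Temporal Graphs to Column Streams

Temporal matrices are nonnegative and consist of logarithms of integers. Nevertheless, they can simulate general matrices at the cost of one embedding dimension.

**Lemma 3.2.** *Let $1\le\alpha\le n$. A deterministic $\alpha$-approximate algorithm yields a deterministic column algorithm, with the same memory and number of passes, that does the following. It reads a real matrix $\mathbf X$ with $\nu$ rows and at most $\kappa$ columns. If all entries lie in $[-n,n]$, it outputs a PSD matrix $\mathbf L$ of rank at most $d-1$ such that, for $\mathbf M=\mathbf X\mathbf X^\top$,*
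$$\|\mathbf M-\mathbf L\|_q\le\alpha\operatorname{opt}_{d-1}(\mathbf M)+1.\tag{1}$$

*Proof.* Clip all entries to $[-n,n]$, so that the states are defined for every input. Use $4\nu$ nodes and the isometry $\mathbf Ux=(x,x,-x,-x)/2$. Match each node in the first quarter with its copy in the second, and likewise for the last two quarters. Let $\eta=n^{-6}$ and $\Delta=n^{16}$. Snapshot $j$ is $(j\Delta,(j+1)\Delta]$, with midpoint $t_j$ and $\mu_j=\ln t_j$.

Encode column $x_i$ in snapshots $2i-1$ and $2i$ as follows. Fix a unit vector $(\theta_{2i-1},\theta_{2i})$ orthogonal to $(\mu_{2i-1},\mu_{2i})$. In each of these two snapshots $j$, give the matched pair containing node $u$ one edge, with timestamp the integer nearest to
$$t_j\exp\big(\eta\,\theta_j(\mathbf Ux_i)[u]\big).$$
This timestamp lies in snapshot $j$, and there are at most $4\nu\kappa\le m$ edges in total.

Without rounding, column $j$ of $\mathbf W$ would be $\mu_j\mathbf 1+\eta\theta_j\mathbf Ux_i$. The cross terms cancel in pairs, so the similarity matrix would be
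$$\mathbf S^\circ=\eta^2(\lambda ee^\top+\mathbf U\mathbf M\mathbf U^\top),$$
where $e=\mathbf 1/\sqrt{4\nu}$ is orthogonal to the range of $\mathbf U$ and $\lambda\ge n^{12}$. In particular, $\operatorname{opt}_d(\mathbf S^\circ)\le\eta^2\operatorname{opt}_{d-1}(\mathbf M)$. Rounding changes each entry of $\mathbf W$ by $O(1/\Delta)$, so $\|\mathbf S-\mathbf S^\circ\|_1=O(n^2\log n/\Delta)$.

Compress $\eta^{-2}\mathbf Z\mathbf Z^\top$ to the orthonormal columns $[e,\mathbf U]$. The result is a PSD matrix of rank at most $d$ satisfying
$$\left\|\begin{pmatrix}a&b^\top\\ b&\mathbf L_0\end{pmatrix}-\begin{pmatrix}\lambda&0\\0&\mathbf M\end{pmatrix}\right\|_q\le\alpha\operatorname{opt}_{d-1}(\mathbf M)+\tfrac12\le n^5 .$$
Hence $a\ge n^{12}/2$ and $\|b\|\le n^5$. The Schur complement $\mathbf L=\mathbf L_0-bb^\top/a$ is PSD and has rank at most $d-1$. Since $\|\mathbf L-\mathbf L_0\|_q\le2/n^2\le1/2$, it satisfies (1). □

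## 4 THE LOWER BOUND

### 4.1 Hiding a Signal from the State

Divide a stream into $p$ *blocks*, each consisting of $g$ *groups* of $r$ columns, where $pgr\le\kappa$. We plant a common matrix $\mathbf V\in\mathbb R^{\nu\times r}$ in one selected group of each block.

Let $\mathbf B$ equal $\mathbf V/\sqrt2$ on the selected groups and zero elsewhere, so that $\mathbf B\mathbf B^\top=\frac p2\mathbf V\mathbf V^\top$. Let $\mathbf N$ have independent centered Gaussian entries, of variance $1/2$ on the selected groups and $1$ elsewhere. An algorithm may learn $\mathbf V$ from $\mathbf B+\mathbf N$. The next lemma shows that a small correction $\mathbf E$ prevents this entirely.

**Lemma 4.1.** *Consider a deterministic column algorithm with $s$ bits and $R$ passes. There are a selection of groups and a random input $\mathbf X=\mathbf B+\mathbf N+\mathbf E$, with $\mathbf V$ standard Gaussian, such that the state after processing $\mathbf X$ is independent of $\mathbf V$. Moreover, with probability at least $0.85$, all entries of $\mathbf X$ lie in $[-n,n]$ and*
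$$\|\mathbf N\|_\infty\le3\sqrt\nu,\qquad\|\mathbf X\|_\infty^2\le100p\nu,\qquad\|\mathbf E\|_F^2\le40Rps/g.\tag{2}$$

*Proof.* **Selecting the groups.** Let $\Gamma$ be the standard Gaussian law on whole inputs, and $\gamma$ the standard Gaussian law on one group. Run the algorithm on an input drawn from $\Gamma$. Let the transcript $\Pi$ list the states at all block ends in all passes. Its entropy is at most $Rps$.

The groups are independent, so their mutual informations with $\Pi$ sum to at most $Rps$. In block $i$, select the group with the least mutual information, and call that information $I_i$. Then
$$\textstyle\sum_i I_i\le Rps/g.$$

The event $\Pi=\pi$ says that each block maps prescribed states to prescribed states. It is therefore a product set over the blocks. Conditioned on it, the blocks are independent, with laws $\mu_i^\pi$. Let $\xi_i^\pi$ be the marginal of $\mu_i^\pi$ on the selected group, so that $\mathbb E_\Pi\mathrm{KL}(\xi_i^\Pi\|\gamma)=I_i$. Fix a coupling of $\xi_i^\pi$ and $\gamma$ as in (F1).

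**Constructing the input.** Define a randomized map $\mathcal K$ on tuples $y=(y_1,\dots,y_p)$ of groups.

1. Draw $\pi$ from the law of $\Pi$, independently of $y$.
2. Independently for each $i$, draw $x_i$ from the fixed coupling, conditioned on its Gaussian component being $y_i$.
3. Independently for each $i$, draw block $\mathbf X_i$ from $\mu_i^\pi$, conditioned on its selected group being $x_i$.

This map sends $\gamma^{\otimes p}$ to $\Gamma$. We apply it instead to $y_i=(\mathbf V+\mathbf G_i)/\sqrt2$, where $\mathbf V,\mathbf G_1,\dots,\mathbf G_p$ are independent standard Gaussian matrices, and call the result $\mathbf X$.

Each $y_i$ still has law $\gamma$ and is independent of $\pi$. Thus, given $\pi$, each block $\mathbf X_i$ still has law $\mu_i^\pi$. It follows that $\mathbf X$ lies in the product set of $\pi$ almost surely. Its transcript is therefore $\pi$, which is independent of $\mathbf V$. It also follows that each $\mathbf X_i$ is marginally standard Gaussian, and that $\mathbb E\|x_i-y_i\|_F^2\le2I_i$.

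**Bounding the correction.** Given $\mathbf V$, denote the laws of $y$, $\mathbf X$ and $\mathbf B+\mathbf N$ by $\gamma_{\mathbf V}$, $\Lambda_{\mathbf V}$ and $\Gamma_{\mathbf V}$. The log-density of $\gamma_{\mathbf V}$ relative to $\gamma^{\otimes p}$ is
$$\phi_{\mathbf V}(y)=\sum_i\Big(\sqrt2\,\langle y_i,\mathbf V\rangle-\tfrac12\|y_i\|_F^2\Big)+c(\mathbf V).$$
The log-density of $\Gamma_{\mathbf V}$ relative to $\Gamma$ is the same function of the selected groups. Data processing through $\mathcal K$ gives $\mathrm{KL}(\Lambda_{\mathbf V}\|\Gamma)\le\mathrm{KL}(\gamma_{\mathbf V}\|\gamma^{\otimes p})$. Therefore
$$\mathrm{KL}(\Lambda_{\mathbf V}\|\Gamma_{\mathbf V})=\mathrm{KL}(\Lambda_{\mathbf V}\|\Gamma)-\mathbb E[\phi_{\mathbf V}(x)\mid\mathbf V]\le\mathbb E[\phi_{\mathbf V}(y)-\phi_{\mathbf V}(x)\mid\mathbf V].$$

Now average over $\mathbf V$. The quadratic terms cancel, because $x_i$ and $y_i$ both have law $\gamma$. Moreover, $x_i$ is independent of $\mathbf V$ given $y_i$, and $\mathbb E[\mathbf V\mid y_i]=y_i/\sqrt2$. Hence
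$$\mathbb E\,\mathrm{KL}(\Lambda_{\mathbf V}\|\Gamma_{\mathbf V})\le\sum_i\mathbb E\langle y_i-x_i,y_i\rangle=\frac12\sum_i\mathbb E\|y_i-x_i\|_F^2\le\frac{Rps}g.$$
A second use of (F1), conditionally on $\mathbf V$, couples $\mathbf X$ with $\mathbf B+\mathbf N$ so that their difference satisfies $\mathbb E\|\mathbf E\|_F^2\le2Rps/g$.

Finally, (F2) gives $\mathbb E\|\mathbf X\|_\infty^2\le\sum_i\mathbb E\|\mathbf X_i\|_\infty^2\le5p\nu$. By Markov's inequality, each of the last two bounds in (2) fails with probability at most $0.05$. The matrix $\mathbf N$ is a standard Gaussian matrix times a diagonal contraction, and each entry of $\mathbf X$ is standard Gaussian. So the remaining conditions fail with probability at most $0.01$. □

### 4.2 Constant and Larger Ratios

We first make the signal strong enough that missing it exceeds the permitted error.

**Theorem 4.2.** *Let $1\le\alpha\le10^{-4}(m/nd)^{1-1/q}$. Every deterministic $\alpha$-approximate algorithm with $R$ passes needs*
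$$\Omega\big((nd)^{1/q}m^{1-1/q}/(R\alpha^2)\big)\ \text{bits}.$$

*Proof.* Apply Lemmas 3.2 and 4.1 with
$$r=\lfloor d/2\rfloor,\qquad p=\lceil1000\alpha(\kappa/r)^{1/q}\rceil,\qquad g=\lfloor\kappa/(pr)\rfloor.$$
The bound on $\alpha$ ensures $g\ge1$. Suppose that $Rs\le\nu rg/(4000\alpha)$. Then (2) gives $\|\mathbf E\|_F^2\le p\nu r/(100\alpha)$.

Let $\mathbf Q$ project onto the kernel of the output $\mathbf L$. It has rank at least $3\nu/4$ and is independent of $\mathbf V$. By Chebyshev's inequality, $\|\mathbf Q\mathbf V\|_F^2\ge\nu r/2$ with probability at least $0.9$. Fix an outcome in which this and the event of Lemma 4.1 both hold.

On one hand, $\mathbf B+(\mathbf E)_{r-1}$ has rank at most $d-1$. The squared singular values of $\mathbf E-(\mathbf E)_{r-1}$ are each at most $\|\mathbf E\|_F^2/r$, and their sum is at most $\|\mathbf E\|_F^2$. Thus
$$\operatorname{opt}_{d-1}(\mathbf M)\le\|\mathbf N+\mathbf E-(\mathbf E)_{r-1}\|_{2q}^2\le18\kappa^{1/q}\nu+2r^{1/q-1}\|\mathbf E\|_F^2\le\frac{0.038\,r^{1/q}p\nu}{\alpha}.$$

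On the other hand, let $\mathbf H$ be the matrix with $r$ orthonormal columns that adds the selected groups and divides by $\sqrt p$. Then $\mathbf B\mathbf H=\sqrt{p/2}\,\mathbf V$, so
$$\|\mathbf Q\mathbf X\mathbf H\|_F\ge\tfrac12\sqrt{p\nu r}-3\sqrt{\nu r}-\|\mathbf E\|_F\ge0.3\sqrt{p\nu r}.$$
Consequently,
$$\|\mathbf M-\mathbf L\|_q\ge\|\mathbf Q\mathbf M\mathbf Q\|_q\ge\|\mathbf Q\mathbf X\mathbf H\|_{2q}^2\ge r^{1/q-1}\|\mathbf Q\mathbf X\mathbf H\|_F^2\ge0.09\,r^{1/q}p\nu .$$
These two estimates contradict (1). Hence $Rs=\Omega(\nu\kappa/(p\alpha))$, which is the claimed bound. □

### 4.3 Ratios Close to One

To gain a factor of $1/\varepsilon$, we plant a weaker signal and let it break a tie. The last snapshots add equal weight to the signal and to an independent decoy, while the embedding has room for only one of them.

**Theorem 4.3.** *For $0<\varepsilon\le1$, every deterministic one-pass $(1+\varepsilon)$-approximate algorithm needs*
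$$\Omega\big(\min\{m,\ (nd)^{1/q}m^{1-1/q}/\varepsilon\}\big)\ \text{bits}.$$

*Proof.* We choose a large constant $K\ge3600$, then a small constant $\varepsilon_0$, and then $C_q$, all depending only on $q$. Let $r=d-1$. For $\varepsilon>\varepsilon_0$, Theorem 4.2 with $\alpha=2$ suffices. At $\varepsilon=(r/\kappa)^{1/q}$ the claim is already $\Omega(m)$, and decreasing $\varepsilon$ only makes the problem harder. So assume $(r/\kappa)^{1/q}\le\varepsilon\le\varepsilon_0$, and set
$$h=\nu(\kappa/r)^{1/q},\qquad p=\lceil K\varepsilon h/\nu\rceil,\qquad g=\lfloor\kappa/(2pr)\rfloor,\qquad\beta=100p\nu .$$
Then $p\ge K$, $g\ge1$, and $\beta\le200K\varepsilon h\le h/2$. Suppose that $s\le\nu rg/16000$.

**The input.** Feed the matrix $\mathbf X$ of Lemma 4.1 to the column algorithm. Draw a fresh independent copy $\mathbf V'$ of $\mathbf V$. Let $F$ be the column space of $[\mathbf V,\mathbf V']$, which has dimension $2r$ almost surely. Append $\sqrt h$ times an orthonormal basis of $F$, chosen as a function of $F$ alone. There are at most $\kappa$ columns, and $\sqrt h\le n$. The Gram matrix of the whole stream is
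$$\mathbf M=\mathbf M_0+h\mathbf P_F,\qquad\mathbf M_0=\mathbf X\mathbf X^\top .$$

The output $\mathbf L$ has rank at most $r$. Choose an $r$-dimensional subspace $T\subseteq F\cap\ker\mathbf L$ as a function of $F$ and $\mathbf L$. The state after $\mathbf X$ is independent of $(\mathbf V,\mathbf V')$. For a fixed state, swapping $\mathbf V$ and $\mathbf V'$ leaves $T$ unchanged. Hence $\|\mathbf P_T\mathbf V\|_F\ge\|\mathbf P_T\mathbf V'\|_F$ with probability at least $1/2$.

By (F2), the singular values of $[\mathbf V,\mathbf V']$ lie in $(1\pm0.1)\sqrt\nu$ with probability at least $0.99$. Fix an outcome satisfying these two events and the event of Lemma 4.1. Then
$$\|\mathbf P_T\mathbf V\|_F^2\ge0.4\nu r,\qquad\|\mathbf M_0\|_\infty\le\beta,\qquad\sqrt r\,\|\mathbf N\|_\infty+\|\mathbf E\|_F\le0.1\sqrt{p\nu r}.$$
Let $T_0$ be the orthogonal complement within $F$ of the column space of $\mathbf V$. Since $\mathbf P_{T_0}\mathbf B=0$,
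$$\|\mathbf P_T\mathbf X\|_F^2-\|\mathbf P_{T_0}\mathbf X\|_F^2\ge\big((\sqrt{0.2}-0.1)^2-0.01\big)p\nu r\ge p\nu r/10.\tag{3}$$

**The algorithm's error.** Put $\Phi=\|\mathbf M_0|_{F^\perp}\|_q^q$ and $T'=F^\perp\cap\ker\mathbf L$. The codimension of $T'$ in $F^\perp$ is at most $r$, so interlacing gives $\|\mathbf M|_{T'}\|_q^q\ge\Phi-r\beta^q$. Also, $\mathbf M|_T=h\mathbf I+\mathbf M_0|_T$. Compress $\mathbf M-\mathbf L$ to $T\oplus T'$. Pinching and the convexity of $x^q$ give
$$\|\mathbf M-\mathbf L\|_q^q\ge rh^q+qh^{q-1}\|\mathbf P_T\mathbf X\|_F^2+\Phi-r\beta^q.\tag{4}$$

**The optimal error.** Let $\mathbf A=\mathbf M|_{T_0\oplus F^\perp}$. Subtracting the rank-$r$ matrix $\mathbf M\mathbf V(\mathbf V^\top\mathbf M\mathbf V)^{-1}\mathbf V^\top\mathbf M$ from $\mathbf M$ leaves a Schur complement on $T_0\oplus F^\perp$ that lies between $0$ and $\mathbf A$. So $\operatorname{opt}_r(\mathbf M)\le\|\mathbf A\|_q$.

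The off-diagonal block of $\mathbf A$ has spectral norm at most $\beta$. Using $2\beta xy\le2\beta^2x^2/h+hy^2/2$, we get
$$\mathbf A\preceq\Big(\mathbf M_0|_{T_0}+(h+2\beta^2/h)\mathbf I\Big)\oplus\Big(\mathbf M_0|_{F^\perp}+\tfrac h2\mathbf I\Big).$$
The second summand is at most $h\mathbf I$. Thus $\lambda_i(\mathbf A)\le h+\lambda_i(\mathbf M_0|_{T_0})+2\beta^2/h$ for $i\le r$. For the remaining eigenvalues, interlacing gives $\lambda_{r+i}(\mathbf A)\le\lambda_i(\mathbf M_0|_{F^\perp})$. A Taylor expansion at $h$ yields
$$\operatorname{opt}_r(\mathbf M)^q\le rh^q+qh^{q-1}\|\mathbf P_{T_0}\mathbf X\|_F^2+\Phi+O(rh^{q-2}\beta^2).\tag{5}$$

**Comparison.** Combining (3)–(5),
$$\|\mathbf M-\mathbf L\|_q^q-\operatorname{opt}_r(\mathbf M)^q\ge rh^{q-1}p\nu\Big(\frac q{10}-O\big(\beta/h+(\beta/h)^{q-1}\big)\Big)\ge\frac{K\varepsilon rh^q}{20}.\tag{6}$$
The last step uses $q>1$ and $\beta/h\le200K\varepsilon_0$, with $\varepsilon_0$ small.

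It remains to bound the excess that (1) permits. We have $\|\mathbf N\|_{2q}^2\le9\nu\kappa^{1/q}=9r^{1/q}h$. The matrix $\mathbf B+\mathbf E=\mathbf X-\mathbf N$ has squared spectral norm $O(p\nu)$ and squared Frobenius norm $O(p\nu r)$, so $\|\mathbf B+\mathbf E\|_{2q}^2=O(r^{1/q}p\nu)$. Since $p\nu\le h$, it follows that $\operatorname{opt}_r(\mathbf M)\le\|\mathbf M\|_q=O(r^{1/q}h)$.

As $\varepsilon h\ge1$, guarantee (1) now bounds the left side of (6) by $O(\varepsilon rh^q)$, with a constant independent of $K$. For large $K$ this is a contradiction. Hence $s=\Omega(\nu\kappa/p)=\Omega(\nu\kappa^{1-1/q}r^{1/q}/\varepsilon)$. □

## 5 A MATCHING METHOD: BUFFERED SHRINKING

Algorithm 1 combines the shrinking step of Frequent Directions [6] with the sparse buffer of [5]. Our contribution is its analysis. The buffer limits the number of shrinking steps, and (F3) limits their sizes.

> **Algorithm 1: BufferedShrink**
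>
> **Input:** Snapshots in chronological order, dimension $d$, width $\ell$ with $2d\le\ell<n$.
> **Output:** Embedding $\mathbf Z$.
>
> 1. Set $\mathbf Y\leftarrow0\in\mathbb R^{n\times\ell}$ and start an empty sparse buffer $\mathbf W_b$.
> 2. For each snapshot, append its column to $\mathbf W_b$. If $\mathbf W_b$ has at least $n\ell$ nonzeros:
>    - let $(\lambda_j,u_j)$ be the eigenpairs of $\mathbf Y\mathbf Y^\top+\mathbf W_b\mathbf W_b^\top$;
>    - set column $j$ of $\mathbf Y$ to $\sqrt{\lambda_j-\lambda_{\ell+1}}\,u_j$ for $j\le\ell$, and empty $\mathbf W_b$.
> 3. Return $\mathbf Z$ with $\mathbf Z\mathbf Z^\top=(\mathbf Y\mathbf Y^\top+\mathbf W_b\mathbf W_b^\top)_d$.

**Lemma 5.1.** *In exact arithmetic, Algorithm 1 satisfies*
$$\|\mathbf S-\mathbf Z\mathbf Z^\top\|_q\le\Big(1+\frac{2d^{1/q}(m/n)^{1-1/q}}{\ell}\Big)\operatorname{opt}_d(\mathbf S).$$

*Proof.* Since $\mathbf W$ has at most $2m$ nonzeros, there are $p\le2m/(n\ell)$ shrinking steps. Step $i$ removes a PSD matrix $\mathbf D_i$ whose $\ell+1$ largest eigenvalues share a value $\delta_i$. Let $\mathbf C$ be the final value of $\mathbf Y\mathbf Y^\top+\mathbf W_b\mathbf W_b^\top$, and let $\delta=\sum_i\delta_i$. Then
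$$\mathbf S=\mathbf C+\textstyle\sum_i\mathbf D_i,\qquad0\preceq\mathbf S-\mathbf C\preceq\delta\mathbf I.\tag{7}$$

Let $T$ be the orthogonal complement of the top $d$ eigenvectors of $\mathbf S$. By interlacing, $\mathbf D_i|_T$ has at least $\ell+1-d\ge\ell/2$ eigenvalues equal to $\delta_i$. By (7) and (F3),
$$\operatorname{opt}_d(\mathbf S)^q=\|\mathbf S|_T\|_q^q\ge\sum_i\|\mathbf D_i|_T\|_q^q\ge\frac\ell2\sum_i\delta_i^q .$$
Hölder's inequality gives
$$\delta\le p^{1-1/q}(2/\ell)^{1/q}\operatorname{opt}_d(\mathbf S)\le\frac2\ell\Big(\frac mn\Big)^{1-1/q}\operatorname{opt}_d(\mathbf S).\tag{8}$$

Next, let $\mathbf L=(\mathbf C)_d$, so that $\mathbf S-\mathbf L$ is PSD. We claim that, for every $j$,
$$\sum_{i\le j}\lambda_i(\mathbf S-\mathbf L)\le\sum_{i\le j}\lambda_{d+i}(\mathbf S)+\min\{j,d\}\,\delta .$$
For $j\le d$, this follows from $\lambda_i(\mathbf S-\mathbf L)\le\lambda_{d+i}(\mathbf C)+\delta\le\lambda_{d+i}(\mathbf S)+\delta$. For $j>d$, take the trace of $\mathbf S-\mathbf L$ over the span of its top $j$ eigenvectors and the range of $\mathbf L$. This bounds the left side by $\sum_{i\le j+d}\lambda_i(\mathbf S)-\operatorname{tr}\mathbf L$, and (7) gives $\operatorname{tr}\mathbf L\ge\sum_{i\le d}\lambda_i(\mathbf S)-d\delta$.

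Ky Fan dominance now yields $\|\mathbf S-\mathbf L\|_q\le\operatorname{opt}_d(\mathbf S)+d^{1/q}\delta$. Substituting (8) proves the lemma. □

## 6 COMPLEXITY ANALYSIS

We first combine the two bounds.

**Theorem 6.1.** *Under the assumptions of Section 3.1, let $0<\varepsilon\le1$ and*
$$s^*=\min\{m,\ (nd)^{1/q}m^{1-1/q}/\varepsilon\}.$$
*Every deterministic one-pass $(1+\varepsilon)$-approximate algorithm needs $\Omega(s^*)$ bits, and $O(s^*\log n)$ bits suffice.*

*Proof.* The lower bound is Theorem 4.3. For the upper bound, let $\ell=\max\{2d,\lceil2d^{1/q}(m/n)^{1-1/q}/\varepsilon\rceil\}$. If $n\ell\ge m$, store all edges. Otherwise $\ell<n$, and we run Algorithm 1, which keeps $O(n\ell)$ numbers between snapshots.

Store the buffer as integer timestamp sums, and round $\mathbf Y$ to $O(\log n)$ bits per entry after each shrinking step. Then (7) holds for a PSD matrix $\mathbf S'$ with $\|\mathbf S'-\mathbf S\|_1\le n^{-15}$. The proof of Lemma 5.1 applies to $\mathbf S'$, and passing back to $\mathbf S$ adds at most $(2+\varepsilon)n^{-15}\le n^{-13}$ to the error. □

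The same construction achieves any ratio $2\le\alpha\le n$ with $O(nd+(nd)^{1/q}m^{1-1/q}/\alpha)$ words.

**Consequence for LTGEInc.** Our hard graphs have fewer than $n$ snapshots. On them, LTGEInc keeps $O(nd)$ numbers when it is invoked after every snapshot. Suppose it uses a deterministic SVD routine and $O(\log n)$-bit words. Then Theorem 4.2 with $q=2$ forces a worst-case ratio of
$$\Omega\big((m/nd)^{1/4}/\sqrt{\log n}\big)$$
on its embedding objective. The same bound applies to every deterministic replacement of that size.

**Randomization.** For an $n\times n$ matrix under additive updates with $O(\log n)$-bit entries, the sketch of [3] uses $O(nd)$ words. With probability at least $2/3$, it returns a rank-$d$ matrix $\mathbf L$ whose Frobenius error is at most twice the optimum. Each snapshot column $w$ adds $ww^\top$ to $\mathbf S$, so the sketch applies after rounding.

The PSD matrix of rank at most $d$ nearest to $\mathbf L$ is at least as close to $\mathbf L$ as $(\mathbf S)_d$ is. By the triangle inequality, it has ratio at most 5. Thus for $q=2$, ratio 5 takes $O(nd)$ words with randomization and $\Omega(\sqrt{mnd})$ bits without it.

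**Deletion.** This advantage disappears once a past snapshot can change.

**Proposition 6.2.** *Suppose the chronological stream is followed by the deletion of one existing edge, given by its endpoints and timestamp. Any randomized algorithm that is $n$-approximate for the resulting graph with probability at least $2/3$ needs $\Omega(m)$ bits.*

*Proof.* We reduce from INDEX. Alice holds $x\in\{0,1\}^{\nu\times\kappa}$ and sends one message, from which Bob must recover a bit $x_{ij}$ of his choice. Success probability $2/3$ requires $\Omega(\nu\kappa)=\Omega(m)$ bits [10].

Use snapshots of length $\Delta=n^8$, and let $t_j=j\Delta+1$. Take $\nu$ disjoint data pairs of nodes and two reference pairs $\{a,a'\}$ and $\{b,b'\}$. In each snapshot $j\le\kappa$, Alice joins data pair $i$ at time $t_j+x_{ij}$ and each reference pair at time $t_j$. She sends the algorithm's state. To learn $x_{ij}$, Bob deletes the edge $aa'$ of snapshot $j$.

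The resulting $\mathbf W$ would have rank at most two if $x$ were zero. The actual matrix differs from that one by at most $1/\Delta$ in at most $2m$ entries. Hence $\operatorname{opt}_d(\mathbf S)\le2m/\Delta^2$, and a successful output gives every entry of $\mathbf S$ to within $3n^{-13}$. For a node $u$ of data pair $i$,
$$\mathbf S[b,u]-\mathbf S[a,u]=\ln t_j\cdot\ln(t_j+x_{ij}).$$
The two possible values differ by at least $n^{-9}$, so Bob recovers $x_{ij}$. □

## 7 CONCLUSION AND DISCUSSION

For $d\ge2$ and $C_qnd\le m\le n^2$, we have determined, up to a factor of $O(\log n)$, the memory that deterministic $(1+\varepsilon)$-approximate TPASim embedding must keep between snapshots. In the Frobenius norm it is $\min\{m,\sqrt{mnd}/\varepsilon\}$. A constant-factor guarantee over many updates at the memory of LTGEInc therefore requires randomization, and with deletions it is impossible when $m$ is much larger than $nd\log n$.

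These are worst-case bounds, and they matter when the average degree is far above $d$. They do not conflict with the experiments of [14], whose largest dataset has $m/(nd)\approx2.3$. They also concern factorization error rather than downstream accuracy.

Two questions remain. For a growing ratio $\alpha$, our lower and upper bounds scale as $\alpha^{-2}$ and $\alpha^{-1}$, and we do not know the correct exponent. We have also not optimized the running time or temporary workspace of Algorithm 1, where fast SVD updates such as [2] may help.
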